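# Independent Sets in Uniform Hypergraphs: Tight Lasserre Exponents and Nearly Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $k\ge3$, and suppose that a $k$-uniform hypergraph on $n$ vertices contains an independent set of size $2^{-\lambda}n$. We show that $O(\lambda)$ levels of the Lasserre hierarchy yield an independent set of size $\Omega(n^{\Omega(1/\lambda)})$. For constant $\lambda$, this exponent is optimal up to a constant factor, even for $n^{\Omega(1/\lambda)}$ levels.

Our main results are lower bounds for arbitrary algorithms. They assume that, for some $\varepsilon_0>0$, 3SAT has no randomized algorithm running in time $2^{m^{\varepsilon_0}}$. For $2\le\lambda\le(\log n)^{1-\varepsilon}$, no quasi-polynomial time algorithm improves our exponent by more than a factor $(\log\log n)^{O(1)}$. Hence the best quasi-polynomial time approximation ratio for Maximum Independent Set in $k$-uniform hypergraphs is $n/2^{\sqrt{\log n}}$, up to a factor $(\log\log n)^{O(1)}$ in the exponent. Under the same assumption, 5-colorable 4-uniform hypergraphs and 2-colorable 16-uniform hypergraphs cannot be colored in quasi-polynomial time with $n^{1/(\log\log n)^{C}}$ colors, where $C$ is an absolute constant.

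## 1 Introduction

A set of vertices in a hypergraph is independent if it contains no edge. Suppose that a $k$-uniform hypergraph is promised to have an independent set of size $\gamma n$. How large an independent set can be found efficiently?

For $k=3$, Krivelevich, Nathaniel and Sudakov [22] used a semidefinite program (SDP) to find a set of polynomial size when $\gamma>\frac12$. Chlamtac [8] showed that the third level of the Lasserre hierarchy [23] succeeds slightly below $\frac12$, where the basic relaxation fails. This was an early example of a constant number of levels improving an approximation guarantee. Chlamtac and Singh [9] then obtained sets of size $n^{\Omega(\gamma^2)}$ for every constant $\gamma$. These works leave open how much the hierarchy can achieve on this problem, and whether other algorithms can achieve more.

We answer the first question up to a constant factor in the exponent, and the second, conditionally, up to a power of $\log\log n$. Write $\gamma=2^{-\lambda}$ and fix $k$. We round $O(\lambda)$ levels of the hierarchy to an independent set of size $\Omega(n^{\Omega(1/\lambda)})$ (Theorem 7). For $k=3$ this replaces the exponent $\gamma^2$ by $1/\log(1/\gamma)$. For $k\ge3$ and constant $\lambda$ we give a matching integrality gap (Theorem 8).

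Our lower bounds for general algorithms use the following assumption, which is implied by the randomized Exponential Time Hypothesis.

> **Hypothesis H.** For some $\varepsilon_0>0$, no randomized algorithm decides 3SAT on formulas of size $m$ in time $2^{m^{\varepsilon_0}}$.

Under Hypothesis H, for $k\ge3$ and $2\le\lambda\le(\log n)^{1-\varepsilon}$, no quasi-polynomial time algorithm finds an independent set of size
$$n^{1/(1+\lambda/(\log\log n)^C)}$$
(Theorem 12). Thus the best achievable exponent lies between $\Omega(1/\lambda)$ and $(\log\log n)^C/\lambda$ throughout this range.

Taking $\lambda=\sqrt{\log n}$ nearly determines the approximability of Maximum Independent Set in $k$-uniform hypergraphs (Corollary 13). The earlier hardness factor, inherited from graphs and proved under a weaker assumption, was $n/2^{(\log n)^{3/4+\varepsilon}}$ [19]. At the other end of the range, for $k=3$ and any constant $\gamma<\frac13$, it is hard to find a set of size $n^{1-1/(\log\log n)^C}$ (Corollary 11).

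We also consider hypergraphs of constant chromatic number. Known algorithms color them with $n^{\Omega(1)}$ colors [7, 22]. A sequence of works [14, 21, 30, 16] proved quasi-NP-hardness for up to $2^{(\log n)^{1/10-o(1)}}$ colors. For 2-colorable 3-uniform hypergraphs, a polylogarithmic bound was obtained recently [6]. Khot and Saket [20] reached the factor $2^{(\log n)^{1-\varepsilon}}$, for 4-uniform hypergraphs that become 2-colorable after some vertices are deleted.

Under Hypothesis H, we rule out $n^{1/(\log\log n)^C}$ colors for 5-colorable 4-uniform, 3-colorable 8-uniform and 2-colorable 16-uniform hypergraphs, with no deletions (Theorem 14). We do not obtain a fixed polynomial hardness factor for constant $\gamma$, and our lower bounds do not cover graphs.

Several of the ideas we use come from earlier work.

- Lovett [24] recently obtained the exponent $\Omega(1/\lambda^2)$ for graphs, by conditioning and using the nonnegativity of the moments of a covariance matrix. His argument builds on Kelley and Meka [18] and on Kelley, Lovett and Meka [17]. We combine the same positivity, and a Cauchy–Schwarz decoupling as in [17], with a potential function that avoids losing vertices at each step.
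- The four-query test of Section 5 follows [20]. What we add is a large modulus and noise that is small in magnitude. Such noise never spoils a coloring by intervals, of the kind used for inhomogeneous equations in arithmetic Ramsey theory [11].
- Sampled products are due to Berman and Schnitger [5], and were applied to Lasserre gaps by Tulsiani [29].

Section 2 defines the relaxation and collects the tools. Section 3 contains the algorithm and the integrality gap. Sections 4 and 5 prove the hardness results for independent sets and for coloring. The linear systems from which the reductions start are constructed in Appendix A.

## 2 SDP relaxations and preliminaries

Logarithms are to base 2. The *density* of a subset is its relative size.

### 2.1 The Lasserre relaxation for hypergraphs

A *level-$D$ solution* for a hypergraph consists of vectors $v_I$, indexed by sets of at most $D$ vertices, such that $\langle v_I,v_J\rangle=\mu(I\cup J)$ depends only on $I\cup J$. We require $\mu(\emptyset)=1$, and $\mu(I)=0$ whenever $I$ contains an edge. The *value* of the solution is $\sum_i\mu(\{i\})$. Expanding $\|v_I-v_{I\cup\{i\}}\|^2$ shows that
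$$0\le\mu(I\cup\{i\})\le\mu(I)\qquad(|I|<D).\tag{1}$$

In time $n^{O(D)}$ one can compute an exactly feasible rational $\mu$ whose value is at least half the optimum. To see this, index the moment matrix by the independent sets of size at most $D$, and consider the uniform distribution on these sets. Its moment matrix is a multiple of $ZZ^{T}$, where $Z$ is the inclusion matrix, and $Z^{-1}$ has entries in $\{0,\pm1\}$. So the least eigenvalue is at least $n^{-O(D)}$. The feasible region is therefore bounded and contains a ball of radius $n^{-O(D)}$, and the ellipsoid method applies.

### 2.2 Two operations on hypergraphs

Our reductions first produce a set $V$ and a family of *forbidden* $k$-tuples, whose entries may repeat. A subset of $V$ is *free* if it does not contain all the entries of any forbidden tuple.

**Lemma 1.** *Form a hypergraph on $V\times[k2^r]$ whose edges are the $k$-sets that project, in some order, to a forbidden tuple. Free sets lift to independent sets. An independent set of density $\alpha$ yields a free set of density at least $\alpha-2^{-r}$.*

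*Proof.* The first claim is immediate. For the second, take the elements of $V$ that have at least $k$ copies in the independent set. □

Let $H_0$ be a 3-uniform hypergraph on $n_0$ vertices, and let $k\ge3$. The vertices of its *$(t,N)$-product* are $N$ independent uniformly random $t$-tuples of vertices of $H_0$. Any $k$ of these samples form an edge if their entries together contain an edge of $H_0$.

**Lemma 2.** *Suppose that all independent sets of $H_0$ have density at most $\delta$, and that $n_0\ge k$. With probability at least $1-2^{-5n_0}$, all independent sets of the $(t,N)$-product have size at most $s=6\max\{n_0,N\delta^t\}$.*

*Proof.* If an independent set of the product has at least $k$ members, their entries form an independent set $I$ of $H_0$. For fixed $I$, the number of samples inside $I$ has mean at most $s/6$. By the Chernoff bound it exceeds $s$ with probability at most $2^{-s}$. There are at most $2^{n_0}$ choices of $I$. □

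### 2.3 Linear systems with probes

Let $p$ be a prime. Call $x\in\mathbb F_p$ *far* if $\cos^2(\pi x/p)\le\frac34$. For $p=3$ this means that $x\ne0$.

**Definition 3.** A *probed system* on a set $X$ of variables is a multiset $\mathcal C$ of constraints. Each constraint $C$ has a scope $\mathrm{sc}(C)$ of three variables, a vector $a_C\in\mathbb F_p^X$ supported on the scope, and a scalar $b_C$. It is either an *equation* or a *probe*. For a probe, $b_C=0$ and $a_C$ is the unit vector of one variable, which is then called *probed*.

For an assignment $P$ and $\tau\in\mathbb F_p$, the *residual* of $(P,\tau)$ at $C$ is $\langle a_C,P\rangle-b_C\tau$. The pair *violates* an equation if the residual is nonzero, and a probe if the residual is far.

Throughout, $\varphi$ is a 3CNF formula of sufficiently large size $m$, and $L=\log m$. The next lemma is proved in Appendix A.

**Lemma 4.** *Given $\varphi$ and a prime $p\le30m$, one can construct in time $2^{L^{O(1)}}$ a probed system with the following properties.*

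1. *If $\varphi$ is satisfiable, there is an assignment $P$ such that $(P,1)$ violates no equation and every probed variable has value 0 or 1. At most an $m^{-2}$ fraction of the constraints have a probed variable of value 1 in their scope.*
2. *If $\varphi$ is unsatisfiable, every pair $(P,\tau)$ with $\tau\ne0$ violates at least an $\eta=L^{-O(1)}$ fraction of the constraints.*

A *table* is a tuple $\mathbf C=(C_1,\dots,C_r)\in\mathcal C^r$. Choose a table uniformly, and choose $\mathbf S=(S_1,\dots,S_r)$ by placing each variable of $\mathrm{sc}(C_i)$ in $S_i$ independently with probability $\frac23$. One prover sees $\mathbf C$ and answers with assignments $\chi_i\in\mathbb F_p^{\mathrm{sc}(C_i)}$. A second prover sees $\mathbf S$ and answers with $\psi_i\in\mathbb F_p^{S_i}$. Given $\tau$, coordinate $i$ is *faulty* if $(\chi_i,\tau)$ violates $C_i$, or if $\chi_i|_{S_i}\ne\psi_i$.

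**Lemma 5.** *If $\varphi$ is unsatisfiable and $\tau\ne0$, then for all randomized provers,*
$$\mathbb E\big[(3/4)^{\#\text{faulty coordinates}}\big]\le\beta\stackrel{\rm def}=2^{-r/L^{C_1}},$$
*where $C_1$ is an absolute constant.*

*Proof.* Consider the game with $r=1$ in which the verifier also tosses a coin and shows it to the first prover. With probability $\frac34$ the verifier accepts outright. Otherwise it accepts if the coordinate is not faulty.

Fix deterministic strategies, and let $P(x)$ be the second prover's answer to $\{x\}$. Suppose that $(P,\tau)$ violates $C$. Then the first prover's answer either violates $C$, or differs from $P$ at some $x\in\mathrm{sc}(C)$. The event $S=\{x\}$ has probability $\frac2{27}$. So the game has value at most $1-\eta/54$.

We use Holenstein's form [15] of the parallel repetition theorem [27]. If a game with answer sets $A,B$ has value $1-\epsilon$, its $r$-fold repetition has value at most $(1-\epsilon^3/6000)^{r/\log(|A||B|)}$. Here $|A||B|\le p^6$. Provers who ignore the coins win the repeated game with probability equal to the expectation in the lemma. □

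We attach a vector space to each table:
$$G_{\mathbf C}=\mathbb F_p\times\prod_i\mathbb F_p^{\mathrm{sc}(C_i)}\ \subseteq\ \mathbb F_p\times(\mathbb F_p^X)^r.$$
Its elements are written $g=(g_0,g_1,\dots,g_r)$. Define $G_{\mathbf S}$ in the same way, and let
$$V=\{(\mathbf C,g):\mathbf C\in\mathcal C^r,\ g\in G_{\mathbf C}\}.$$
Let $\mathbf 1=(1,0,\dots,0)$. Let $\rho_i\in G_{\mathbf C}$ have $-b_{C_i}$ in position 0, $a_{C_i}$ in position $i$, and zeros elsewhere. For satisfiable $\varphi$ and the assignment $P$ of Lemma 4, put
$$\mathrm{val}(\mathbf C,g)=\mathrm{val}(g)=g_0+\sum_{i\ge1}\langle g_i,P\rangle.$$
Then $\mathrm{val}(\rho_i)$ is the residual of $(P,1)$ at $C_i$.

### 2.4 Fourier analysis and cap sets

Let $\omega=e^{2\pi\sqrt{-1}/p}$. A linear functional on $G_{\mathbf C}$ has the form $\chi(g)=\chi_0g_0+\sum_{i\ge1}\langle\chi_i,g_i\rangle$. Note that $\chi(\rho_i)$ is the residual of $(\chi_i,\chi_0)$ at $C_i$. For $A\subseteq G_{\mathbf C}$, put $\widehat A(\chi)=\mathbb E_g1_A(g)\omega^{-\chi(g)}$. By Parseval's identity, $\sum_\chi|\widehat A(\chi)|^2\le1$.

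The following consequence of the cap set theorem is known in sharper forms [12].

**Lemma 6.** *If $A\subseteq\mathbb F_3^d$ has density $\alpha$, then $\Pr_{x,y}[x,y,-x-y\in A]\ge(\alpha/2)^{31}$.*

*Proof.* By Ellenberg and Gijswijt [10], a subset of $\mathbb F_3^D$ containing no line has size at most $2.76^D$. (Their asymptotic bound implies this for all $D$, since products of line-free sets are line-free.) Assume $\alpha>0$, and take $D=\lceil12\ln(2/\alpha)\rceil$, so that $(2.76/3)^D\le\alpha/2$.

Choose a random affine map $\mathbb F_3^D\to\mathbb F_3^d$. With probability at least $\alpha/2$, the preimage of $A$ has density greater than $\alpha/2$, and so contains a line. There are at most $9^D$ ordered lines, and each is mapped to a uniformly random triple $(x,y,-x-y)$. The probability in the lemma is thus at least $9^{-D}\alpha/2\ge(\alpha/2)^{31}$. □

## 3 Finding large independent sets in $k$-uniform hypergraphs

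We prove the following pair of results.

**Theorem 7.** *Let $k\ge2$ and $\lambda\ge1$ be integers. Given a $k$-uniform hypergraph with an independent set of size $2^{-\lambda}n$, a randomized algorithm finds an independent set of size at least $\frac1{16}n^{1/(61k^3\lambda)}$ with probability at least $\frac78$. It uses $O(k^3\lambda)$ levels of the Lasserre hierarchy and runs in time $n^{O(k^3\lambda)}$.*

**Theorem 8.** *Fix integers $k\ge3$ and $\lambda\ge2$. For infinitely many $n$, some $k$-uniform hypergraph on $n$ vertices has a level-$\lfloor n^{1/(4\lambda)}\rfloor$ solution of value at least $2^{-\lambda}n$, and has no independent set larger than $12n^{40/(\lambda+39)}$.*

### 3.1 The rounding algorithm

Think of $\mu$ as a distribution on independent sets. We condition on vertices belonging to the set for as long as this substantially increases a high moment of the marginals. When it no longer does, positive correlations are rare. Positive semidefiniteness then forces negative correlations, and in particular edges, to be rare as well.

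Put $K=30k^2$. Let $h$ be the largest even integer with $h(2K\lambda+1)\le\log n$, and let $q=Kh$. For a set $S$ with $\mu(S)>0$, define
$$\Phi(S)=\sum_i\left(\frac{\mu(S\cup\{i\})}{\mu(S)}\right)^q.$$

> **Moment-Round**
>
> 1. Let $s=\lfloor2^{h/k}/4\rfloor$. If $s\le1$, return a single vertex.
> 2. Find a solution of level $2k(2K\lambda+1)$ and value at least $2^{-\lambda-1}n$. Set $S=\emptyset$.
> 3. While some $T$ with $|T|<2k$ and $\mu(S\cup T)>0$ satisfies $\Phi(S\cup T)>(1+1/K)^q\Phi(S)$, replace $S$ by $S\cup T$.
> 4. Let $p_i=\mu(S\cup\{i\})/\mu(S)$ and $w_i=p_i^q/\Phi(S)$. Return $s$ independent samples from $w$.

By convexity $\Phi(\emptyset)\ge n2^{-2\lambda q}$, and by (1) we always have $\Phi\le n$. Since $\log(1+1/K)\ge1/K$, step 3 makes at most $2K\lambda$ replacements. So the chosen level is sufficient.

**Lemma 9.** *The probability that $k$ independent samples from $w$ form an edge is at most $2^{-h}$.*

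*Proof.* All vertices below are sampled independently from $w$, and $\|\cdot\|_a$ denotes the $L^a$ norm of a random variable. For a tuple $T=(i_1,\dots,i_j)$, define
$$R(T)=\frac{\mu(S\cup T)}{\mu(S)\,p_{i_1}\cdots p_{i_j}},\qquad y_T=\frac{v_{S\cup T}}{\sqrt{\mu(S)}\,p_{i_1}\cdots p_{i_j}}.$$
Then $\langle y_T,y_{T'}\rangle=R(T,T')$ and $R(\emptyset)=R(i)=1$.

If $j<2k$ and $R(T)>0$, the stopping rule gives
$$\mathbb E_i\left(\frac{R(T,i)}{R(T)}\right)^q\le\frac{\Phi(S\cup T)}{\Phi(S)}\le(1+1/K)^q.$$
If $R(T)=0$, then $R(T,i)=0$ by (1). By induction, a random tuple of length $1\le j\le2k$ satisfies
$$\|R(T)\|_q\le(1+1/K)^{j-1}\le e.\tag{2}$$

Let $z_i=y_i-y_\emptyset$ and $Y=\langle z_i,z_{i'}\rangle=R(i,i')-1$. Every moment $\mathbb EY^a=\|\mathbb Ez_i^{\otimes a}\|^2$ is nonnegative. The binomial theorem and (2) therefore give
$$K^h\,\mathbb EY^h\le\binom qh\mathbb EY^h\le\mathbb E(1+Y)^q\le(1+1/K)^q\le e^h.$$

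Now let $T,T'$ be independent tuples of the same length $j<k$. Since $R(T,i)-R(T)=\langle y_T,z_i\rangle$, Cauchy–Schwarz yields
$$\mathbb E\big(R(T,i)-R(T)\big)^h=\big\langle\mathbb Ey_T^{\otimes h},\mathbb Ez_i^{\otimes h}\big\rangle\le\big(\mathbb ER(T,T')^h\cdot\mathbb EY^h\big)^{1/2}\le(e/\sqrt K)^h.$$
As $h$ is even, the triangle inequality gives $\|R(i_1,\dots,i_k)-1\|_h\le ke/\sqrt K\le\frac12$. An edge has $R=0$, so Markov's inequality finishes the proof. □

*Proof of Theorem 7.* The choice of $h$ gives $\Phi(S)\ge n2^{-2\lambda q}\ge2^h$, so $w_i\le2^{-h}$ for all $i$. Two of the samples coincide with probability at most $s^22^{-h}\le\frac1{16}$. By Lemma 9, the samples contain an edge with probability at most $s^k2^{-h}\le\frac1{16}$. Finally,
$$\max\{1,s\}\ge2^{h/k}/8\ge\tfrac1{16}n^{1/(61k^3\lambda)}.\qquad\square$$

### 3.2 A matching integrality gap

*Proof of Theorem 8.* Take $\lceil M^{1.1}\rceil$ random 3XOR equations on $M$ Boolean variables. With probability $1-o(1)$, there is a pseudo-expectation $\tilde{\mathbb E}$ of degree $\lfloor M^{1/2}\rfloor$ that satisfies all of them [13, 28]. Let $H_0$ have the $2M$ literals as its vertices, with an edge for each assignment to three variables that violates one of the equations.

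An independent set of density greater than $M^{-1/40}$ gives an assignment to a set $Q$ of at least $M^{39/40}$ variables that satisfies all equations inside $Q$. For a fixed such partial assignment, each equation lies inside $Q$ and is violated with probability at least $\frac14M^{-3/40}$. There are $3^M$ partial assignments, and $3^Me^{-M^{1.025}/4}=o(1)$. So we may assume that no such independent set exists.

Take the $(t,n)$-product with $t=\lambda-1$ and $n=\lceil M^{1+t/40}\rceil$. By Lemma 2, with high probability its independent sets have size at most $12M\le12n^{40/(\lambda+39)}$.

View literals as 0–1 polynomials. Let $\mu(I)$ be the pseudo-expectation of the product of all literals appearing in members of $I$. This is a solution of level $\lfloor M^{1/2}/(2t)\rfloor$, which is at least $n^{1/(4\lambda)}$ for large $M$. The average of the $2M$ literals is identically $\frac12$, so the numbers $\mu(\{i\})\in[0,1]$ are independent with mean $2^{-t}$. With high probability they sum to at least $2^{-\lambda}n$. □

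## 4 Hardness of finding independent sets

The main step is a reduction for 3-uniform hypergraphs.

**Theorem 10.** *There is an absolute constant $C_0$ with the following property. Given $\varphi$ and an integer $r$ with $L^{C_0}\le r\le m$, one can construct in time $2^{O(rL^{C_0})}$ a 3-uniform hypergraph on $n$ vertices, where $2^r\le n\le2^{rL^{C_0}}$, such that:*

1. *If $\varphi$ is satisfiable, some independent set has density at least $\frac13(1-\frac1m)$.*
2. *If $\varphi$ is unsatisfiable, every independent set has density at most $2^{-r/L^{C_0}}$.*

From now on $C=2C_0+1$. "Quasi-polynomial time" means randomized time $2^{(\log n)^{O(1)}}$.

**Corollary 11.** *Assume Hypothesis H, and fix $\gamma<\frac13$. No quasi-polynomial time algorithm finds an independent set of size $n^{1-1/(\log\log n)^C}$ in every 3-uniform hypergraph that has one of size $\gamma n$.*

*Proof.* Take $r=\lceil m^\epsilon\rceil$ for a small constant $\epsilon$. Then $\log\log n\ge\epsilon L$. In the unsatisfiable case, independent sets have density at most $n^{-1/L^{2C_0}}<n^{-1/(\log\log n)^C}$. Running the algorithm and checking its output therefore decides $\varphi$ in time $2^{m^{O(\epsilon)}}$. □

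**Theorem 12.** *Assume Hypothesis H, and fix $k\ge3$ and $\varepsilon\in(0,1)$. Let $\lambda=\lambda(n)$ be an integer, computable in time $n^{O(1)}$, with $2\le\lambda\le(\log n)^{1-\varepsilon}$ for large $n$. No quasi-polynomial time algorithm finds an independent set of size $n^{1/(1+\lambda/(\log\log n)^C)}$ in every $k$-uniform hypergraph that has one of size $2^{-\lambda}n$.*

**Corollary 13.** *Fix $k\ge3$. Maximum Independent Set in $k$-uniform hypergraphs can be approximated within $n/2^{\Omega(\sqrt{\log n})}$ in quasi-polynomial time. Under Hypothesis H, it cannot be approximated within $n/2^{\sqrt{\log n}\,(\log\log n)^{C+1}}$ in quasi-polynomial time.*

*Proof.* Apply Theorems 7 and 12 with $\lambda=\lceil\sqrt{\log n}\rceil$. For the algorithm, note that a single vertex suffices when the optimum is below $2^{-\lambda}n$. □

### 4.1 Overview of the reduction

A vertex is a linear form over $\mathbb F_3$ in the variables of a table. An edge consists of three forms whose values, under a good assignment, must sum to 1.

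Suppose that a set is dense in a table and contains no edge. By Lemma 6 it has many triples summing to 0, but it has none summing to 1. The difference gives a large Fourier coefficient, which is an assignment satisfying the constraints of the table. A form with small support belongs to many tables, and this forces the assignments of different tables to agree often enough to contradict Lemma 5.

Every step loses only a fixed power of the density. So $r$ repetitions give a gap of $2^{r/L^{O(1)}}$ with only $2^{rL^{O(1)}}$ vertices.

### 4.2 Analysis for 3-uniform hypergraphs

*Proof of Theorem 10.* Apply Lemma 4 with $p=3$, and let $W_{\mathbf C}$ be the span of $\rho_1,\dots,\rho_r$. Consider three elements of $V$ with second components $g,g',g''$. Their first components are arbitrary. We forbid the triple if there is a table $\mathbf C$ such that
$$g,g',g''\in G_{\mathbf C}\qquad\text{and}\qquad g+g'+g''\in\mathbf 1+W_{\mathbf C}.\tag{3}$$
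The hypergraph is obtained from Lemma 1. Since $|V|=3(27|\mathcal C|)^r$, the bounds on size and time hold.

Suppose that $\varphi$ is satisfiable. Call an element of $V$ *bad* if some $g_i$ with $i\ge1$ has a nonzero coefficient on a probed variable of value 1. At most an $r/m^2\le1/m$ fraction of the elements are bad. Badness does not depend on $g_0$. So the elements that are not bad and have $\mathrm{val}=0$ form a set of density at least $\frac13(1-\frac1m)$.

This set is free. Suppose that three of its members satisfy (3), with sum $\mathbf 1+\sum_i\sigma_i\rho_i$. If $C_i$ is an equation, then $\mathrm{val}(\rho_i)=0$. If $C_i$ is a probe and $\sigma_i\ne0$, then one of $g_i,g_i',g_i''$ has a nonzero coefficient on the probed variable, so again $\mathrm{val}(\rho_i)=0$. Hence the three values sum to 1, a contradiction.

Now suppose that $\varphi$ is unsatisfiable, and consider a free set of density $\alpha$. Let $A$ be the set of second components of its members. Let $A_{\mathbf C}=A\cap G_{\mathbf C}$, and let $\alpha_{\mathbf C}$ be its density in $G_{\mathbf C}$. Then $\mathbb E\alpha_{\mathbf C}\ge\alpha$.

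Fix a table with $\alpha_{\mathbf C}>0$. For $c\in\mathbb F_3$, and for uniform $g,g'\in G_{\mathbf C}$ and $\rho\in W_{\mathbf C}$, put
$$T_c=\Pr\big[g,\ g',\ c\mathbf 1+\rho-g-g'\in A_{\mathbf C}\big]=\sum_{\chi\perp W_{\mathbf C}}\widehat{A_{\mathbf C}}(\chi)^3\,\omega^{c\chi_0}.$$
Freeness gives $T_1=0$. On the other hand, $A_{\mathbf C}$ has density at least $\alpha_{\mathbf C}/2$ in at least an $\alpha_{\mathbf C}/2$ fraction of the cosets of $W_{\mathbf C}$. Lemma 6, applied in the quotient, gives
$$T_0\ge(\alpha_{\mathbf C}/2)^3(\alpha_{\mathbf C}/4)^{31}\ge(\alpha_{\mathbf C}/4)^{34}.$$
The terms with $\chi_0=0$ cancel in $T_0-T_1$. By Parseval's identity, some $\chi^{\mathbf C}\perp W_{\mathbf C}$ with $\chi^{\mathbf C}_0\ne0$ satisfies
$$|\widehat{A_{\mathbf C}}(\chi^{\mathbf C})|\ge\tfrac12(\alpha_{\mathbf C}/4)^{34}.$$
After negating $\chi^{\mathbf C}$ if necessary, $\chi^{\mathbf C}_0=1$. Then $(\chi_i^{\mathbf C},1)$ has residual 0 at $C_i$ for every $i$.

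Let $\zeta_{\mathbf C}$ be the unit complex number that makes $\zeta_{\mathbf C}\widehat{A_{\mathbf C}}(\chi^{\mathbf C})$ positive. If $\alpha_{\mathbf C}=0$, put $\zeta_{\mathbf C}=0$ and choose $\chi^{\mathbf C}$ arbitrarily. The function
$$F(g_1,\dots,g_r)=\mathbb E_{g_0}1_A(g)\,\omega^{-g_0}$$
is bounded by 1 in absolute value and does not depend on the table.

For a uniform element $(\mathbf C,g)$ of $V$, the supports of $g_1,\dots,g_r$ are distributed as the tuple $\mathbf S$ of Section 2.3. Given $\mathbf S$, each $g_i$ is uniform in $\{\pm1\}^{S_i}$, independently of $\mathbf C$. By convexity,
$$\tfrac12(\alpha/4)^{34}\le\mathbb E_{\mathbf S}\,\mathbb E_{g|\mathbf S}\Big[F(g_1,\dots,g_r)\;\mathbb E_{\mathbf C|\mathbf S}\,\zeta_{\mathbf C}\,\omega^{-\sum_{i\ge1}\langle\chi_i^{\mathbf C},g_i\rangle}\Big].$$
Apply Cauchy–Schwarz to remove $F$. This introduces a second table $\mathbf C'$, independent of $\mathbf C$ given $\mathbf S$. On averaging over the signs, each variable of $S_i$ on which $\chi_i^{\mathbf C}$ and $\chi_i^{\mathbf C'}$ differ contributes a factor $(\omega+\bar\omega)/2=-\frac12$. Therefore
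$$\tfrac14(\alpha/4)^{68}\le\mathbb E\Big[|\zeta_{\mathbf C}|\cdot2^{-|\{i\,:\,\chi_i^{\mathbf C}|_{S_i}\ne\chi_i^{\mathbf C'}|_{S_i}\}|}\Big].\tag{4}$$

Let the first prover answer $\chi^{\mathbf C}$. Let the second prover sample $\mathbf C'$ given $\mathbf S$, and answer with the restriction of $\chi^{\mathbf C'}$. When $\zeta_{\mathbf C}\ne0$, the coordinates counted in (4) are exactly the faulty ones for $\tau=1$. By Lemma 5, the right side of (4) is at most $\beta$.

By Lemma 1, independent sets have density at most $4(4\beta)^{1/68}+2^{-r}$. This is at most $2^{-r/L^{C_0}}$ when $C_0\ge C_1+3$ and $r\ge L^{C_0}$. □

### 4.3 Analysis for smaller densities

*Proof of Theorem 12.* For a small constant $\epsilon$, put
$$n=2^{\lceil m^\epsilon\rceil},\qquad t=\lfloor\lambda(n)/2\rfloor,\qquad\Lambda=L^{C_0},\qquad r=\left\lceil\frac{\log n}{\Lambda+t/\Lambda}\right\rceil.$$
Since $t\le(\log n)^{1-\varepsilon}$, we have $\Lambda\le r\le m$ for large $m$. Take the $(t,n)$-product of the hypergraph of Theorem 10. It can be constructed in time $n^{O(1)}$.

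If $\varphi$ is satisfiable, each sample lies inside the large independent set with probability at least $0.3^t\ge1.2\cdot2^{-\lambda}$. With high probability at least $2^{-\lambda}n$ samples do so, and they form an independent set.

If $\varphi$ is unsatisfiable, the choice of $r$ gives $n2^{-tr/\Lambda}\le2^{r\Lambda}$. Put $x=t/\Lambda^2$. By Lemma 2, with high probability all independent sets have size at most
$$6\cdot2^{r\Lambda}\le6\cdot2^{\Lambda}\,n^{1/(1+x)}<n^{1/(1+x/2)}.$$
For the last inequality, the two exponents of $n$ differ by at least $\frac18\min\{x,1/x\}$. This difference times $\log n$ is at least $(\log n)^\varepsilon/(8\Lambda^2)$, which exceeds $\Lambda+3$.

Finally, $x/2\ge\lambda/(8\Lambda^2)\ge\lambda/(\log\log n)^C$ for large $m$. So an algorithm as in the theorem would decide $\varphi$ in time $2^{m^{O(\epsilon)}}$. □

## 5 Coloring hypergraphs of constant chromatic number

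The hypergraphs of Section 4 have bad vertices, because a single nonzero probe can change a value in $\mathbb F_3$ arbitrarily. We now take $p$ much larger than $r$. Every probed variable has value 0 or 1, so all the probes of a table together change a value only slightly.

**Theorem 14.** *Let $(k,c)$ be one of $(4,5)$, $(8,3)$ and $(16,2)$. Theorem 10 holds for $k$-uniform hypergraphs with its first conclusion replaced by "the hypergraph is $c$-colorable".*

*Consequently, under Hypothesis H, no quasi-polynomial time algorithm finds an independent set of size $n^{1-1/(\log\log n)^C}$ in every $c$-colorable $k$-uniform hypergraph. In particular, none colors every such hypergraph with $n^{1/(\log\log n)^C}$ colors.*

We take $C_0$ large enough to serve in both theorems. Apply Lemma 4 with a prime $p$ between $10m+5$ and $20m+10$, and let $\nu=(p-1)/2$. The edges come from the following distribution on $V^4$.

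> **Shift-Test**
>
> 1. Choose $\mathbf C$ and $\mathbf S$ as in Section 2.3. Choose a second table $\mathbf C'$ independently, conditioned on $\mathbf S$.
> 2. Choose $g\in G_{\mathbf C}$, $g'\in G_{\mathbf C'}$ and $d\in G_{\mathbf S}$ uniformly.
> 3. Let $\rho=\sum_i\sigma_i\rho_i\in G_{\mathbf C}$, with independent $\sigma_i$. If $C_i$ is an equation, $\sigma_i$ is uniform in $\mathbb F_p$. If $C_i$ is a probe, $\sigma_i$ is the difference of two independent fair bits.
> 4. Output $u_1=(\mathbf C,\,g+d+\rho+\nu\mathbf 1)$, $u_2=(\mathbf C,g)$, $u_3=(\mathbf C',g')$ and $u_4=(\mathbf C',\,g'+d)$.

If $\varphi$ is satisfiable, then $\mathrm{val}(\rho)$ is always represented by an integer in $[-r,r]$. Write $\|x\|$ for the least absolute value of an integer representing $x\in\mathbb F_p$. Every possible output then satisfies
$$\|\mathrm{val}(u_1)-\mathrm{val}(u_2)+\mathrm{val}(u_3)-\mathrm{val}(u_4)\|\ge\nu-r\ge0.4p.\tag{5}$$

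**Lemma 15.** *If $\varphi$ is unsatisfiable and $I\subseteq V$ has density $\alpha$, then $\Pr[u_1,u_2,u_3,u_4\in I]\ge\alpha^4-p\beta$.*

*Proof.* Let $I_{\mathbf C}=\{g:(\mathbf C,g)\in I\}$, and let $\alpha_{\mathbf C}$ be its density. Expanding in characters and averaging over $g,g',d,\rho$ shows that the probability equals
$$\mathbb E_{\mathbf S,\mathbf C,\mathbf C'}\sum_{\chi=\psi\text{ on }G_{\mathbf S}}|\widehat{I_{\mathbf C}}(\chi)|^2\,|\widehat{I_{\mathbf C'}}(\psi)|^2\,\omega^{\nu\chi_0}\prod_{i=1}^r\kappa_i(\chi),$$
where $\kappa_i(\chi)=\mathbb E\,\omega^{\sigma_i\chi(\rho_i)}$. For an equation, $\kappa_i$ is the indicator of $\chi(\rho_i)=0$. For a probe, $\kappa_i=\cos^2(\pi\chi(\rho_i)/p)$. In both cases $0\le\kappa_i\le1$, and $\kappa_i\le\frac34$ if $(\chi_i,\chi_0)$ violates $C_i$.

The terms with $\chi_0=0$ are nonnegative. Among them, $\chi=\psi=0$ contributes $\mathbb E_{\mathbf S}(\mathbb E_{\mathbf C|\mathbf S}\,\alpha_{\mathbf C}^2)^2\ge\alpha^4$.

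Fix $\tau\ne0$. Let the first prover choose each $\chi$ with $\chi_0=\tau$ with probability $|\widehat{I_{\mathbf C}}(\chi)|^2$. Let the second prover sample $\mathbf C'$, choose $\psi$ in the same way, and answer with its restriction to $\mathbf S$. With the remaining probability they answer arbitrarily. By Lemma 5, the terms with $\chi_0=\tau$ contribute at most $\beta$ in absolute value. Summing over $\tau$ proves the lemma. □

*Proof of Theorem 14.* Write $k=2^{j+1}$, so that $j\le3$ and $jc\ge5$. We work on $V^j$. For any $j$ possible outputs $(u_1^i,\dots,u_4^i)$ of the test, forbid the $k$-tuple that lists the two cubes
$$\prod_{i=1}^j\{u_1^i,u_2^i\}\qquad\text{and}\qquad\prod_{i=1}^j\{u_3^i,u_4^i\}$$
with multiplicities. Then apply Lemma 1. The bounds on size and time hold as before.

Suppose that $\varphi$ is satisfiable. Split $\{0,\dots,p-1\}$ into $c$ intervals, each of diameter less than $p/c$. Color $(u^1,\dots,u^j)$ by the interval containing $\sum_i\mathrm{val}(u^i)\bmod p$.

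Assume that a forbidden tuple is monochromatic. On its first cube, the representatives in the common interval define an integer function on $\{0,1\}^j$. Each mixed second difference of this function is divisible by $p$, and has absolute value less than $2p/c\le p$. So these differences vanish, and the function is affine over the integers. Its slopes satisfy
$$d_i\equiv\mathrm{val}(u_1^i)-\mathrm{val}(u_2^i)\pmod p,\qquad\sum_i|d_i|<p/c.$$
The second cube likewise gives integers $d_i'\equiv\mathrm{val}(u_3^i)-\mathrm{val}(u_4^i)$ with $\sum_i|d_i'|<p/c$. By (5), $|d_i|+|d_i'|\ge0.4p$ for each $i$. Hence $0.4jp<2p/c$, which contradicts $jc\ge5$.

Suppose that $\varphi$ is unsatisfiable, and let $I\subseteq V^j$ be free. Let $Q^1,\dots,Q^j$ be the sets output by independent runs of the test, and let $u^1,\dots,u^j$ be independent and uniform in $V$. Put
$$F_i=\Pr\big[Q^1\times\dots\times Q^i\times\{u^{i+1}\}\times\dots\times\{u^j\}\subseteq I\big].$$
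Then $F_0$ is the density of $I$, and $F_j=0$. Apply Lemma 15 in coordinate $i+1$, with the other coordinates fixed, and average using convexity. This gives $F_{i+1}\ge F_i^4-p\beta$.

Since $r\ge L^{C_0}$, we have $p\beta\le\sqrt\beta$. Working down from $F_j=0$ gives $F_0\le2(p\beta)^{1/64}$. By Lemma 1, independent sets have density at most $2\beta^{1/128}+2^{-r}\le2^{-r/L^{C_0}}$.

The algorithmic consequence follows as in Corollary 11. □

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. *The hardness of approximate optima in lattices, codes, and systems of linear equations.* JCSS, 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. *Proof verification and the hardness of approximation problems.* Journal of the ACM, 1998.

[3] S. Arora and S. Safra. *Probabilistic checking of proofs: a new characterization of NP.* Journal of the ACM, 1998.

[4] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. *Checking computations in polylogarithmic time.* STOC, 1991.

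[5] P. Berman and G. Schnitger. *On the complexity of approximating the independent set problem.* Information and Computation, 1992.

[6] A. Bhangale, Krishna Priya KM, and S. Rubin-Toles. *Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors.* arXiv:2610.37869, 2026.

[7] H. Chen and A. Frieze. *Coloring bipartite hypergraphs.* IPCO, 1996.

[8] E. Chlamtac. *Approximation algorithms using hierarchies of semidefinite programming relaxations.* FOCS, 2007.

[9] E. Chlamtac and G. Singh. *Improved approximation guarantees through higher levels of SDP hierarchies.* APPROX, 2008.

[10] J. Ellenberg and D. Gijswijt. *On large subsets of $\mathbb F_q^n$ with no three-term arithmetic progression.* Annals of Mathematics, 2017.

[11] J. Fox and D. Kleitman. *On Rado's boundedness conjecture.* JCT A, 2006.

[12] J. Fox and L. M. Lovász. *A tight bound for Green's arithmetic triangle removal lemma in vector spaces.* Advances in Mathematics, 2017.

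[13] D. Grigoriev. *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.* Theoretical Computer Science, 2001.

[14] V. Guruswami, P. Harsha, J. Håstad, S. Srinivasan, and G. Varma. *Super-polylogarithmic hypergraph coloring hardness via low-degree long codes.* STOC, 2014.

[15] T. Holenstein. *Parallel repetition: simplification and the no-signaling case.* Theory of Computing, 2009.

[16] S. Huang. *$2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring.* arXiv:1504.03923, 2015.

[17] Z. Kelley, S. Lovett, and R. Meka. *Explicit separations between randomized and deterministic Number-on-Forehead communication.* STOC, 2024.

[18] Z. Kelley and R. Meka. *Strong bounds for 3-progressions.* FOCS, 2023.

[19] S. Khot and A. K. Ponnuswami. *Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion.* ICALP, 2006.

[20] S. Khot and R. Saket. *Hardness of finding independent sets in 2-colorable and almost 2-colorable hypergraphs.* SODA, 2014.

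[21] S. Khot and R. Saket. *Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors.* FOCS, 2014.

[22] M. Krivelevich, R. Nathaniel, and B. Sudakov. *Approximating coloring and maximum independent sets in 3-uniform hypergraphs.* Journal of Algorithms, 2001.

[23] J. B. Lasserre. *An explicit exact SDP relaxation for nonlinear 0-1 programs.* IPCO, 2001.

[24] S. Lovett. *Approximating independent sets using additive combinatorics.* arXiv:2610.25047, 2026.

[25] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. *Algebraic methods for interactive proof systems.* Journal of the ACM, 1992.

[26] N. Nisan. *Pseudorandom generators for space-bounded computation.* Combinatorica, 1992.

[27] R. Raz. *A parallel repetition theorem.* SIAM Journal on Computing, 1998.

[28] G. Schoenebeck. *Linear level Lasserre lower bounds for certain k-CSPs.* FOCS, 2008.

[29] M. Tulsiani. *CSP gaps and reductions in the Lasserre hierarchy.* STOC, 2009.

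[30] G. Varma. *Reducing uniformity in Khot-Saket hypergraph coloring hardness reductions.* Chicago Journal of Theoretical Computer Science, 2015.

## A Constructing the probed systems

We prove Lemma 4. The first step is the reduction of Arora, Babai, Stern and Sweedyk [1]. The third uses the standard combination of low-degree testing and the sum-check protocol [4, 25].

Let $\theta$ be a power of $\frac12$ with $\frac1{4m^2}\le\theta\le\frac1{2m^2}$, and let $B=p^2/\theta$.

**Step 1: a linear system with a sparsity gap.** The PCP theorem [2, 3] and parallel repetition [27] give, in time $2^{O(L^2)}$, the following Label Cover instance. It has a left-regular bipartite graph on $U\cup U'$ without isolated vertices, label sets $\Sigma,\Sigma'$ of size $m^{O(1)}$, and a map $\pi_{uu'}:\Sigma\to\Sigma'$ for each edge. If $\varphi$ is satisfiable, some labeling respects all the maps. Otherwise no labeling respects more than a $1/(4B)$ fraction of them.

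Let $Z$ be the space of solutions $(\tau,z)$ over $\mathbb F_p$ to
$$\sum_{a\in\Sigma}z_{u,a}=\tau\quad(u\in U),\qquad\sum_{a\in\pi_{uu'}^{-1}(b)}z_{u,a}=z_{u',b}\quad(uu'\text{ an edge},\ b\in\Sigma').$$
If $\varphi$ is satisfiable, there is a solution with $\tau=1$ in which every $z_u$ is a standard basis vector.

Suppose that $\varphi$ is unsatisfiable and $\tau\ne0$. We claim that at least half of the vectors $z_u$, $u\in U$, have more than $B$ nonzero entries. Label each $u'$ by some $b$ with $z_{u',b}\ne0$, which exists because these entries sum to $\tau$. Label each $u$ by a random element of the support of $z_u$. Each edge at $u$ is respected with probability at least $1/|\mathrm{supp}\,z_u|$. If the claim failed, some labeling would respect a $1/(2B)$ fraction of the edges.

**Step 2: the probes.** Let $e\in\{0,1\}^\Sigma$ have independent entries of mean $\theta$, and put $y=\langle e,z_u\rangle$. For nonzero $x\in\mathbb F_p$,
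$$|1-\theta+\theta\omega^x|^2=1-4\theta(1-\theta)\sin^2(\pi x/p)\le1-8\theta/p^2.$$
So if $z_u$ has more than $B$ nonzero entries, then $|\mathbb E\omega^y|\le\exp(-4)$, and hence $\mathbb E\cos^2(\pi y/p)\le0.51$. By Markov's inequality, $y$ is far with probability at least $0.32$.

For fixed $z_u$, the value $y$ is computed from $|\Sigma|\log(1/\theta)$ fair bits by a read-once branching program of width $2p$. Nisan's generator [26] fools all such programs of length $T$ and width $w$, with error $\epsilon$, using a seed of length $O(\log T\cdot\log(wT/\epsilon))$. We generate $e$ in this way with error $\theta$, from $O(L^2)$ bits.

Ranging over all $u\in U$ and all seeds gives linear forms $c_1,\dots,c_J$ on $Z$, with $J=2^{O(L^2)}$. They have two properties.

- If $\varphi$ is satisfiable, then on the solution above every $c_j$ equals 0 or 1. At most a $2\theta\le m^{-2}$ fraction of them equal 1.
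- If $\varphi$ is unsatisfiable, then on every solution with $\tau\ne0$, at least a $0.15$ fraction of the values $c_j$ are far.

Let $c_0$ be the form $\tau$.

**Step 3: local checks.** Fix a linear surjection from $\mathbb F_p^{\{0,1\}^\ell}$ onto $Z$, with $\ell=O(L^2)$. Through it, regard each $c_j$ as a coefficient vector indexed by $\{0,1\}^\ell$, and let $\hat c_j$ be its multilinear extension. Let $\mathbb F$ be the smallest extension of $\mathbb F_p$ with $|\mathbb F|\ge K_0\ell^3$, where $K_0$ is a large constant.

We use the low-degree test of [2], which gives a constant $\delta_0>0$ with the following property. Suppose that $f:\mathbb F^\ell\to\mathbb F$ and univariate polynomials $Q_{x,x'}$ of degree at most $\ell$ satisfy
$$\Pr_{x,x',\xi}[Q_{x,x'}(\xi)\ne f(x+\xi x')]\le\delta\le\delta_0.$$
Then $f$ differs from a polynomial of total degree at most $\ell$ on at most a $2\delta$ fraction of the points. Fix $\delta=\min\{\delta_0,0.01\}$.

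Introduce unknowns $y_1,\dots,y_J\in\mathbb F_p$, and write $y_0$ for the scalar $\tau$ of Definition 3. Also introduce the following $\mathbb F$-valued unknowns:

- the values of $f$;
- the coefficients of the polynomials $Q_{x,x'}$;
- the coefficients of a univariate polynomial $G_{j,x_1,\dots,x_{i-1}}$ of degree at most 2, for each $0\le j\le J$, each $i\in[\ell]$ and each $x_1,\dots,x_{i-1}\in\mathbb F$.

A *check* is indexed by $(j,x,x',\xi)\in[J]\times\mathbb F^\ell\times\mathbb F^\ell\times\mathbb F$. It requires $Q_{x,x'}(\xi)=f(x+\xi x')$. For each $j'\in\{0,j\}$, writing $G_i=G_{j',x_1,\dots,x_{i-1}}$, it also requires
$$G_1(0)+G_1(1)=y_{j'},\qquad G_{i+1}(0)+G_{i+1}(1)=G_i(x_i)\ \ (i<\ell),\qquad G_\ell(x_\ell)=\hat c_{j'}(x)f(x).\tag{6}$$
All these conditions are linear.

If $\varphi$ is satisfiable, let $f$ be the multilinear extension of a preimage of the solution from Step 1. Let $y_j$ be the value of $c_j$ on that solution, and let $Q_{x,x'}$ be the restriction of $f$ to the line. Put
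$$G_i(T)=\sum_{b\in\{0,1\}^{\ell-i}}(\hat c_{j'}f)(x_1,\dots,x_{i-1},T,b).\tag{7}$$
Then every check passes with $\tau=1$.

Suppose that $\varphi$ is unsatisfiable, that $\tau\ne0$, and that at most a $\delta$ fraction of the checks fail. Then $f$ is $2\delta$-close to a polynomial $f^*$ of total degree at most $\ell$. Let $w^*$ be the restriction of $f^*$ to $\{0,1\}^\ell$. Define $G_i^*$ by (7) with $f^*$ in place of $f$, so that $\deg G_i^*\le\ell+1$.

Suppose that $y_{j'}\ne c_{j'}(w^*)$, that (6) holds, and that $f(x)=f^*(x)$. Then $G_1\ne G_1^*$. For the last $i$ with $G_i\ne G_i^*$, we must have $G_i(x_i)=G_i^*(x_i)$. Both polynomials are determined by $x_1,\dots,x_{i-1}$. So for each $j'$ with $y_{j'}\ne c_{j'}(w^*)$, condition (6) holds with probability at most
$$2\delta+\ell(\ell+1)/|\mathbb F|\le\tfrac12.$$
It follows that $\tau=c_0(w^*)$, and that $y_j=c_j(w^*)$ for all but a $2\delta$ fraction of $j\in[J]$.

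Apply to each entry of $w^*$ an $\mathbb F_p$-linear map $\mathbb F\to\mathbb F_p$ that fixes $\mathbb F_p$. This preserves the equalities just obtained, and yields an element of $Z$ with $\tau\ne0$. By Step 2, at least a $0.13$ fraction of the $y_j$ are far.

**Step 4: three variables per constraint.** Write each $\mathbb F$-valued unknown in a basis over $\mathbb F_p$. Each check becomes a list of $\mathbb F_p$-linear equations with $L^{O(1)}$ terms in total. Split these into equations with at most three variables, using new variables for partial sums, private to the check. Add trivial equations so that all checks have the same number $K_1=L^{O(1)}$ of equations. To each check with index $j$, add one probe on $y_j$. Complete the scopes with dummy variables that are never probed.

The only probed variable in the constraints of a check with index $j$ is $y_j$. Together with Step 2, this proves part 1 of the lemma.

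For part 2, Step 3 shows that either more than a $\delta$ fraction of the checks contain a violated equation, or at least a $0.13$ fraction contain a violated probe. So we may take $\eta=\delta/(K_1+1)$. The number of checks is $J|\mathbb F|^{2\ell+1}=2^{L^{O(1)}}$, which gives the bound on the running time. □
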